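# DYNAMIC REGRET WITHOUT PATH LENGTH FOR ONLINE CONVEX OPTIMISATION WITH PERTURBED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic regret against the per-round constrained optimum when $m$ known long-term constraints are perturbed arbitrarily and the agent sees one gradient per round. Path-length bounds can then be linear in $T$, even for a fixed loss. Given one action that is always feasible, we obtain regret $O(T^{2/3}(1+\Delta)^{1/3})$ with no cumulative violation at any time, where $\Delta$ bounds the variation of the losses alone. For a fixed Lipschitz loss, the dimension-free minimax regret has order $T^{3/5}$ if $m=1$ (with a Slater margin) and $T^{2/3}$ if $m\ge3$. For a fixed smooth loss it is $O(\log T)$ if $m=1$ (with a margin) and has order $T^{1/3}$ if $m\ge3$. The rates for $m=2$ equal those for $m\ge 3$ up to logarithmic factors. The dependence on $m$ comes from the recurrence of a random walk of dual prices in $\mathbb Z^m$.

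# Dynamic Regret with arbitrary perturbations

## 1 Introduction

In each of $T$ rounds an agent picks $x_t$ from a convex set $C\subset\mathbb R^d$ and pays $f_t(x_t)$. It then sees one subgradient $\nabla_t\in\partial f_t(x_t)$ and a vector $b_t\in\mathbb R^m$, which perturbs $m$ known convex constraints $g(x)+b_t\le0$. The vector $b_t$ models a changing demand or budget. As in [1], let $z_t$ minimise $f_t$ over $\{x\in C: g(x)+b_t\le0\}$, and measure performance by

$$R_d(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),\qquad V(T)=\Big\|\Big[\sum_{t=1}^T\big(g(x_t)+b_t\big)\Big]^+\Big\| .$$

The aim of [1] is sublinear $R_d(T)$ with $V(T)=0$. Its dynamic regret bounds grow with the path length $P_T=\sum_t\|z_{t+1}-z_t\|$. So do those of [3], [4] and [5], the best of which have order $\sqrt{TP_T}$. But $z_t$ moves with $b_t$. Take $C=[0,1]$, $f_t(x)=x$, $g(x)=-x$, and let $b_t$ alternate between $0$ and $1/2$. Then $P_T=(T-1)/2$, and none of these bounds is sublinear.

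Arbitrary perturbations are allowed in [2], but the benchmark there is one fixed action. They are also allowed in [6], where the cost is known before each decision. We ask what can be achieved against $z_t$, from gradients, with no restriction on how $b_t$ moves. Our only measure of change is the variation of the losses,

$$\Delta_T=\sum_{t=1}^{T-1}\max_{x\in C}|f_{t+1}(x)-f_t(x)| .$$

It was introduced in [7], where the rate $T^{2/3}\Delta_T^{1/3}$ is proved optimal for a fixed feasible set, noisy gradients and $\Delta_T\ge1$. Related measures are used for constrained bandits in [8] and [9].

The table gives the orders we obtain for the dimension-free minimax value of $R_d(T)+V(T)$. All upper bounds use a known safe action and have $V(T)=0$. The starred entries also use a constant Slater margin.

| Losses | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| fixed, Lipschitz | $T^{3/5}$ (*) | $T^{2/3}$, within $\log^{1/3}T$ | $T^{2/3}$ |
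| fixed, $L$-smooth, $1\le L\le T$ | at most $\sqrt L\log T$ (*) | $(LT)^{1/3}$, within $\log^{2/3}T$ | $(LT)^{1/3}$ |
| $\Delta_T\le\Delta$, $1\le\Delta\le T$ | $T^{2/3}\Delta^{1/3}$ | $T^{2/3}\Delta^{1/3}$ | $T^{2/3}\Delta^{1/3}$ |

Without perturbations, gradient descent has regret $O(\sqrt T)$ in the first row and $O(L\log T)$ in the second. So two perturbed constraints make a stationary problem polynomially harder, while constraints beyond the third add no further cost.

The additive form of the perturbation is essential. On the probability simplex in $\mathbb R^3$, take $f(x)=x^{(1)}$ and the constraint $x^{(i_t)}\le0$, with $i_t$ independent and uniform in $\{2,3\}$. Then every algorithm has $\mathbb E[R_d(T)+V(T)]\ge T/2$. The lower bounds, in turn, depend on the feedback: if all of $f_t$ is revealed, playing $x_{t+1}=z_t$ gives regret $O(1+\Delta_T)$.

## 2 Assumptions and Results

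Norms are Euclidean, vector inequalities are componentwise, and $\Pi_X$ is the projection onto $X$. The horizon $T\ge3$ is known. We scale the diameter and the Lipschitz constant to one.

**Assumption 1: Bounded set.** $C$ is compact and convex, with diameter at most $1$. The components of $g$ are continuous and convex. The agent knows $C$ and $g$.

**Assumption 2: Bounded subgradients.** Each $f_t$ is convex and $1$-Lipschitz on $C$, and $\|\nabla_t\|\le1$.

**Assumption 3: Safe action.** The agent knows $x^\circ\in C$ with $g(x^\circ)+b_t\le0$ for all $t$.

**Assumption 4: Margin** (only for Theorem 1(c)). For known $0<\eta<G$, we have $-G\le g(x^\circ)+b_t\le-\eta$ for all $t$.

Remark 1 discusses how to relax Assumption 3. We call a loss *$L$-smooth* if it is convex on $\mathbb R^d$ with $L$-Lipschitz gradient. In that case $\nabla_t$ is its gradient and $L$ is known.

**Theorem 1.** *Under Assumptions 1–3, there are deterministic algorithms with $V(\tau)=0$ for every $\tau\le T$ and the following regret, even if $f_t$ and $b_t$ depend on past actions.*

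*(a) If a bound $\Delta\ge\Delta_T$ is known, $R_d(T)\le5T^{2/3}(1+\Delta)^{1/3}$. If none is known, $R_d(T)=O(T^{2/3}(1+\Delta_T)^{1/3}\log^2T)$.*

*(b) If $f_t=f$ is $L$-smooth and $1\le L\le T$, then $R_d(T)\le5(LT)^{1/3}$.*

*(c) If $f_t=f$, $m=1$ and Assumption 4 holds, then $R_d(T)=O(\frac G\eta T^{3/5})$. If $f$ is also $L$-smooth with $L\ge1$, then $R_d(T)=O(\frac G\eta\sqrt L\log T)$.*

The algorithms use projections onto sets of the form $\{x\in C:g(x)+b\le0\}$.

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that the following holds for $T\ge T_0$. In each case below there are $C$, a linear $g$ and $x^\circ$, in dimension polynomial in $T$, such that every randomised algorithm that sees $f_t(x_t)$, $\nabla_t$ and $b_t$ has*

$$\mathbb E[R_d(T)+V(T)]\ge c\,r$$

*on some instance fixed in advance. The instance satisfies Assumptions 1–4 with $G/\eta=5$.*

*(a) For a fixed loss: $r=T^{3/5}$ if $m=1$, $r=T^{2/3}/\log^{1/3}T$ if $m=2$, and $r=T^{2/3}$ if $m\ge3$.*

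*(b) For a fixed $L$-smooth loss with $1\le L\le T$: $r=(LT)^{1/3}/\log^{2/3}T$ if $m=2$, and $r=(LT)^{1/3}$ if $m\ge3$.*

*(c) For $\Delta_T\le\Delta$ with $1\le\Delta\le T$, and any $m\ge1$: $r=T^{2/3}\Delta^{1/3}$.*

This part proves Theorem 1(a). The second part proves Theorem 1(b) and (c), and the third proves Theorem 2.

## 3 Lemmas and Proofs

The agent serves a moving average of the perturbations. The same average of the points $z_t$ is feasible for it, moves slowly, and by convexity costs little more than the $z_t$ themselves.

### 3.1 Lemma 1

Fix $H\ge1$ and let $\theta=1/H$. Define

$$\bar b_1=-g(x^\circ),\qquad \bar b_{t+1}=(1-\theta)\bar b_t+\theta b_t,\qquad X_t=\{x\in C:g(x)+\bar b_t\le0\}. \tag{1}$$

Let $\bar z_1=x^\circ$ and $\bar z_{t+1}=(1-\theta)\bar z_t+\theta z_t$. Then for all $t$ and all $\tau\le T$:

(a) $\bar z_t\in X_t$ and $\|\bar z_{t+1}-\bar z_t\|\le\theta$.

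(b) $\bar b_t\le\bar b_1$, and $\sum_{t\le\tau}(b_t-\bar b_t)=H(\bar b_{\tau+1}-\bar b_1)\le0$.

(c) $\sum_{t\le\tau}\big(f_t(\bar z_t)-f_t(z_t)\big)\le H(1+2\Delta_T)$.

**Proof:**

Part (a) follows by induction from the convexity of $g$ and the bound on the diameter. For (b), Assumption 3 gives $b_t\le\bar b_1$, and hence $\bar b_t\le\bar b_1$. Now sum the identity $b_t-\bar b_t=H(\bar b_{t+1}-\bar b_t)$.

For (c), convexity gives $f_t(\bar z_t)-f_t(z_t)\le H\big(f_t(\bar z_t)-f_t(\bar z_{t+1})\big)$. Moreover,

$$\sum_{t\le\tau}\big(f_t(\bar z_t)-f_t(\bar z_{t+1})\big)=f_1(\bar z_1)-f_\tau(\bar z_{\tau+1})+\sum_{t<\tau}(f_{t+1}-f_t)(\bar z_{t+1})\le(1+\Delta_T)+\Delta_T. \qquad\square$$

### 3.2 Lemma 2

> **Algorithm 1: Gradient descent on averaged constraints**
>
> **Input:** window $H\ge1$.
>
> **Initialize:** $x_1=x^\circ$, $\rho=H^{-1/2}$.
>
> **In round $t$:** play $x_t$, receive $\nabla_t$ and $b_t$, form $X_{t+1}$ by (1), and set $x_{t+1}=\Pi_{X_{t+1}}(x_t-\rho\nabla_t)$.

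For any vectors $\nabla_t$ of norm at most $1$ and any $\tau\le T$,

$$\sum_{t\le\tau}\big(g(x_t)+b_t\big)\le0,\qquad \sum_{t\le\tau}\langle\nabla_t,x_t-\bar z_t\rangle\le\frac{3T}{\sqrt H}. \tag{2}$$

**Proof:**

Since $g(x_t)\le-\bar b_t$, the first claim follows from Lemma 1(b). For the second we use the argument of [10]. As $\bar z_{t+1}\in X_{t+1}$,

$$\begin{aligned}\|x_{t+1}-\bar z_{t+1}\|^2&\le\|x_t-\bar z_{t+1}\|^2-2\rho\langle\nabla_t,x_t-\bar z_{t+1}\rangle+\rho^2\\&\le\|x_t-\bar z_t\|^2+2\theta-2\rho\langle\nabla_t,x_t-\bar z_t\rangle+2\rho\theta+\rho^2 .\end{aligned}$$

Summing, and using $x_1=\bar z_1$, bounds the second sum in (2) by $\tau(\theta/\rho+\theta+\rho/2)\le3T/\sqrt H$. $\square$

For subgradients $\nabla_t$, (2) and Lemma 1(c) give

$$\boxed{R_d(T)\le\frac{3T}{\sqrt H}+H(1+2\Delta_T),\qquad V(\tau)=0\ \text{ for all }\tau\le T.} \tag{3}$$

If $1+\Delta\le T$, choose $H=(T/(1+\Delta))^{2/3}$. Otherwise choose $H=1$ and use $R_d(T)\le T$. This proves the first bound of Theorem 1(a).

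### 3.3 Remark 1

The regret bound in (3) holds for any starting point $x^\circ$, provided each round is feasible on its own. If $\|g(x)+b_t\|\le G$ for all $x$ and $t$, the identity in Lemma 1(b) then gives $V(\tau)\le GH=O(GT^{2/3})$. This needs no Slater condition.

Suppose in addition that a Slater point with known margin $\eta$ exists, but the point itself is unknown. Let $n_0=1+\lceil(H+3)G/\eta\rceil$. In rounds $2\le t\le n_0$, play any $x$ with $g(x)+\max_{s<t}b_s+\eta\mathbf 1\le0$. Each component of the running maximum rises by at most $2G$ in total. So each cumulative constraint is at most $3G-\eta(n_0-1)\le-GH$ after round $n_0$. Starting Algorithm 1 then gives $V(\tau)=0$ for all $\tau\ge n_0$, with extra regret at most $n_0$.

## 4 Removing Knowledge of the Variation

For a fixed feasible set one can adapt to $\Delta_T$ by reweighting experts [11]. Here a change of weights would break the telescoping sum in Lemma 1(b). We therefore keep the weights constant within phases, and end a phase by a comparison of scales in the spirit of [12].

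> **Algorithm 2: Unknown variation**
>
> **Initialize:** $J=\lfloor\log_8(3T)\rfloor$, $E_j=3T/2^j$, $k=J$.
>
> **In phase $k$:**
> 1. Start new copies $j=0,\dots,k$ of Algorithm 1, with $H=4^j$ and iterates $x_t^j$.
> 2. In each round play $x_t=\sum_jp_jx_t^j$, where $p_j=2^j/(2^{k+1}-1)$. Give $\nabla_t$ and $b_t$ to every copy.
> 3. Let $A_j$ be the sum of $\langle\nabla_t,x_t-x_t^j\rangle$ over the phase so far. As soon as some $A_j>8JE_j$, go to phase $k-1$.

Phase $0$ never ends, because there $A_0=0$.

### 4.1 Lemma 3

Algorithm 2 has $V(\tau)=0$ for all $\tau\le T$, and

$$\boxed{R_d(T)=O\big(T^{2/3}(1+\Delta_T)^{1/3}\log^2T\big).} \tag{4}$$

**Proof:**

We have $g(x_t)\le\sum_jp_jg(x_t^j)$, with constant weights in each phase. So (2) gives the claim on violation.

If $1+2\Delta_T>3T$, then (4) follows from $R_d(T)\le T$. Otherwise let $B_j=4^j(1+2\Delta_T)$, and let $j^*\le J$ be the largest $j\ge0$ with $B_j\le E_j$. By maximality, $E_{j^*}\le2(3T)^{2/3}(1+2\Delta_T)^{1/3}$.

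Let $R_k$ be the regret in phase $k$, and take the $A_j$ at the last round of that phase. Lemmas 1 and 2, applied to copy $j$, give

$$R_k\le A_j+E_j+B_j\quad(j\le k). \tag{5}$$

Also $\sum_jp_jA_j=0$ and $A_j\le8JE_j+1$.

If $k\ge j^*$, then (5) with $j=j^*$ gives $R_k\le(8J+2)E_{j^*}+1$.

Now let $k<j^*$, so that $B_j\le E_j$ for all $j\le k$. The product $p_jE_j$ equals $e_k:=3T/(2^{k+1}-1)$ for every $j$. Averaging (5) with the weights $p_j$ gives $R_k\le2Je_k$. If index $i$ ends the phase, we instead sum over $j\ne i$ and get

$$(1-p_i)R_k\le-p_iA_i+2Je_k\le-6Je_k .$$

Since $0<p_i<1$, this gives $R_k\le-6Je_k$.

Let $\kappa$ be the final phase. If $\kappa=j^*-1$, then $R_\kappa\le4JE_{j^*}$. If $\kappa<j^*-1$, then $e_\kappa\le3e_{\kappa+1}$ gives $R_\kappa+R_{\kappa+1}\le0$, and all other phases below $j^*$ have negative regret. In every case,

$$R_d(T)\le(J+1)\big((8J+2)E_{j^*}+1\big)+4JE_{j^*}. \qquad\square$$

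# Fixed Loss Case

## 1 Introduction

In this part $f_t=f$. We improve on $T^{2/3}$ when $f$ is smooth and when $m=1$. For smooth losses we use the optimistic step of [13], with the averaging argument for acceleration from [14], on moving sets. For one constraint we keep learners at a few values of the perturbation and reuse them whenever $b_t$ returns.

## 2 Lemmas and Proofs

### 2.1 Lemma 4

Let $f$ be $L$-smooth, $H\ge2$, $\theta=1/H$ and $\rho=(H-1)/L$. Let $X_t\subseteq C$ be nonempty closed convex sets. Start from $x_1=\hat v_1\in X_1$, and for $t\ge2$ set

$$v_t=\Pi_{X_t}(\hat v_{t-1}-\rho\nabla_{t-1}),\qquad x_t=(1-\theta)x_{t-1}+\theta v_t,\qquad \hat v_t=\Pi_{X_t}(\hat v_{t-1}-\rho\nabla_t), \tag{6}$$

where $\nabla_t=\nabla f(x_t)$. Then for any $u_t\in X_t$,

$$\sum_{t=2}^\tau\big(f(x_t)-f(u_t)\big)\le(H-1)\big(f(x_1)-f(x_\tau)\big)+\frac LH\Big(1+2\sum_{t=2}^{\tau-1}\|u_{t+1}-u_t\|\Big). \tag{7}$$

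**Proof:**

The optimality conditions of the two projections give

$$\begin{aligned}2\rho\langle\nabla_t,\hat v_t-u_t\rangle&\le\|\hat v_{t-1}-u_t\|^2-\|\hat v_t-u_t\|^2-\|\hat v_t-\hat v_{t-1}\|^2,\\ 2\rho\langle\nabla_{t-1},v_t-\hat v_t\rangle&\le\|\hat v_t-\hat v_{t-1}\|^2-\|v_t-\hat v_t\|^2 .\end{aligned}$$

Add to these $2\rho\langle\nabla_t-\nabla_{t-1},v_t-\hat v_t\rangle\le\rho^2\|\nabla_t-\nabla_{t-1}\|^2+\|v_t-\hat v_t\|^2$. We get

$$\langle\nabla_t,v_t-u_t\rangle\le\frac{\|\hat v_{t-1}-u_t\|^2-\|\hat v_t-u_t\|^2}{2\rho}+\frac\rho2\|\nabla_t-\nabla_{t-1}\|^2 .$$

Next, $x_t-v_t=(H-1)(x_{t-1}-x_t)$. An $L$-smooth convex function satisfies $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2$. Hence

$$\langle\nabla_t,x_t-v_t\rangle\le(H-1)\big(f(x_{t-1})-f(x_t)\big)-\frac\rho2\|\nabla_t-\nabla_{t-1}\|^2 .$$

The sum of the last two displays bounds $f(x_t)-f(u_t)$, and the gradient differences cancel. Now sum over $t$, using $\|\hat v_t-u_{t+1}\|^2-\|\hat v_t-u_t\|^2\le2\|u_{t+1}-u_t\|$ and $1/(2\rho)\le L/H$. $\square$

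### 2.2 Lemma 5

Let $1\le L\le T$. Run (6) from $x_1=x^\circ$ on the sets (1), with $H=2(LT)^{1/3}$. Then

$$\boxed{R_d(T)\le5(LT)^{1/3},\qquad V(\tau)=0\ \text{ for all }\tau\le T.} \tag{8}$$

**Proof:**

Take $u_t=\bar z_t$ in (7), recall that $x_1=\bar z_1$, and add Lemma 1(c). This gives $R_d(T)\le2H+L/H+2LT/H^2\le5(LT)^{1/3}$.

Let $c_1=\bar b_1$ and $c_t=(1-\theta)c_{t-1}+\theta\bar b_t$. By induction, $g(x_t)\le-c_t$ and $c_t\le c_1$. For $t\ge2$ we have $\bar b_t-c_t=(H-1)(c_t-c_{t-1})$. Therefore

$$\sum_{t\le\tau}\big(g(x_t)+b_t\big)\le\sum_{t\le\tau}(b_t-\bar b_t)+(H-1)(c_\tau-c_1)\le0. \qquad\square$$

### 2.3 Lemma 6

Now let $m=1$, under Assumption 4. All $b_t$ lie in $I_0=[-g(x^\circ)-G,\,-g(x^\circ)-\eta]$. Let $b_0$ be the right end of $I_0$, and define

$$X(b)=\{x\in C:g(x)+b\le0\},\qquad \psi(b)=\min_{x\in X(b)}f(x).$$

On $(-\infty,-g(x^\circ)]$ the function $\psi$ is convex and nondecreasing, and it varies by at most $1$. So its right derivative satisfies $0\le\psi'\le1/\eta$ on $I_0$. For $I=[a,a']\subseteq I_0$ write $\nu(I)=\psi'(a')-\psi'(a)$.

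> **Algorithm 3: One constraint**
>
> **Input:** an integer $N$ and integer thresholds $k_0,k_1,\dots$
>
> **Initialize:** divide $I_0$ into $N$ equal intervals, of depth $0$. Each endpoint $a$ has one learner, which plays in $X(a)$. Each new interval has surplus $\sigma=0$.
>
> **In round $t$:**
> 1. Take a current interval $I=[a,a']$ containing $b_{t-1}$.
> 2. Set $a_t=a$ if its surplus satisfies $\sigma+a\ge b_{t-1}$, and $a_t=a'$ otherwise. Add $a_t-b_{t-1}$ to $\sigma$.
> 3. Let the learner at $a_t$ play the round.
> 4. If $I$ has depth $i$ and has now called each of its ends at least $k_i$ times, replace it by its halves, of depth $i+1$, and create a learner at its midpoint.

Let $\mathcal E=\sum_t\big(f(x_t)-\psi(a_t)\big)$, which is a sum of nonnegative terms. Write $k(I)$ for the threshold of $I$. Then $V(\tau)=0$ for all $\tau\le T$, and

$$R_d(T)\le1+\mathcal E+\sum_I|I|\Big(k(I)\nu(I)+\frac1\eta\Big), \tag{9}$$

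where the sum runs over all intervals ever created.

**Proof:**

By induction, the surplus of $I$ stays in $[0,|I|]$. Hence $\sum_{t\le\tau}a_t\ge\sum_{t\le\tau}b_{t-1}$. Since $g(x_t)\le-a_t$, we get $\sum_{t\le\tau}(g(x_t)+b_t)\le b_\tau-b_0\le0$.

For the regret, write

$$R_d(T)=\mathcal E+\sum_t\big(\psi(a_t)-\psi(b_{t-1})\big)+\psi(b_0)-\psi(b_T).$$

The last difference is at most $1$. Suppose $I=[a,a']$ calls $a$ in $n$ rounds and $a'$ in $n'$ rounds, and ends with surplus $\sigma$. Let $l$ be the supporting line of $\psi$ at $a$ with slope $\psi'(a)$. Then $\psi-l$ is nonnegative, vanishes at $a$, and is at most $|I|\nu(I)$ at $a'$. So the rounds of $I$ contribute at most $n'|I|\nu(I)+\psi'(a)\sigma$ to the middle sum.

In the same way, the supporting line at $a'$ gives the bound $n|I|\nu(I)+\psi'(a')\sigma$. Since $\min(n,n')\le k(I)$, (9) follows. $\square$

### 2.4 Lemma 7

With suitable learners and thresholds, Algorithm 3 has

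$$\boxed{R_d(T)=O\Big(\frac G\eta T^{3/5}\Big),\qquad\text{and}\qquad R_d(T)=O\Big(\frac G\eta\sqrt L\log T\Big)\ \text{ if $f$ is $L$-smooth, } L\ge1.} \tag{10}$$

**Proof:**

The intervals of depth $i$ have disjoint interiors and length at most $2^{-i}G/N$. Over each depth, $\sum\nu(I)\le1/\eta$ and $\sum|I|\le G$.

*Lipschitz loss.* Take $N=\lceil T^{1/5}\rceil$ and $k_i=k=\lceil T/N\rceil$. Each learner runs projected gradient descent with step $n^{-1/2}$ in its $n$-th call. Its regret after $n$ calls is at most $\frac32\sqrt n$ [10].

An interval is split only after at least $2k$ rounds of its own. So there are at most $N/2$ splits, $2N$ intervals and $3N$ learners. By Cauchy–Schwarz, $\mathcal E\le\frac32\sqrt{3NT}$. The sum in (9) is at most $2kG/(N\eta)+2G/\eta$. This proves the first bound.

*Smooth loss.* Take $N=1$ and $k_i=2^{i+1}\lceil\sqrt L\rceil$. Only $O(\log T)$ depths occur, and each adds $O(\sqrt L\,G/\eta)$ to the sum in (9).

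The learner at $a$ runs (6) on the fixed set $X(a)$. Suppose its starting point $x$ has $f(x)-\psi(a)=e$. Apply (7) with $u_t$ a minimiser of $f$ over $X(a)$. This shows that the learner's whole contribution to $\mathcal E$ is at most $He+L/H$. The first two learners start at $x^\circ$ with $H=k_0$, and contribute $O(\sqrt L)$.

When $I$ is split, the new learner uses $H=k(I)$. It starts at the average of $2k(I)$ points played in the rounds of $I$, taking $k(I)$ from each end. By convexity this point is feasible for the midpoint, and

$$e\le\frac{\mathcal E_I}{2k(I)}+|I|\nu(I),$$

where $\mathcal E_I$ is the part of $\mathcal E$ from the rounds of $I$. Each round belongs to one interval, so

$$\mathcal E\le O(\sqrt L)+\frac{\mathcal E}2+\sum_I\Big(k(I)|I|\nu(I)+\frac L{k(I)}\Big).$$

Depth $i$ has at most $2^i$ intervals, so it adds $O(\sqrt L\,G/\eta)$ to this sum. Hence $\mathcal E=O(\frac G\eta\sqrt L\log T)$. $\square$

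Lemmas 5 and 7 complete the proof of Theorem 1.

# Lower Bounds with random walk prices

## 1 Introduction

A lower bound must allow for an agent that moves demand between any two rounds, since only the final violation counts. We remove the benefit of this by making the Lagrange multiplier a random walk, so that the expected later price equals the present one. Martingale multipliers are classical in multistage stochastic programming [15].

At each site of the walk we hide a separate copy of the hard function of [16], smoothed in the manner of [17] when needed. Randomised algorithms are handled by hiding directions at random, as in [18]. The agent has to solve a new problem at each new site. In $N$ steps the walk visits about $\sqrt N$, $N/\log N$ or $N$ sites, in dimension $1$, $2$ or $3$ respectively.

## 2 Construction

Let $m\in\{1,2,3\}$. We rescale to meet Assumptions 1 and 2 at the end. The parameters are positive integers $N\le T$, $n$ and $\ell$, and a number $\mu\in[0,1]$, with

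$$n\le N^2,\qquad \mu n^2\le N. \tag{11}$$

Put

$$M=\lceil4\sqrt N\rceil,\qquad\delta=\frac1M,\qquad h=\frac{\delta^2}2,\qquad\lambda=h\sqrt n,\qquad\gamma=\frac1{4n^{3/2}} .$$

Then $\frac1{50N}\le h\le\frac1{32N}$. By (11), $\lambda\le1$ and $\mu\lambda\le\gamma/3$.

**Actions.** The *sites* are the points of $\Lambda=\{-M,\dots,M\}^m$. Divide the rounds into *epochs* of length $\ell$, the last possibly shorter. An action is a pair $x=(u,w)$ with $u\in\mathbb R^m$. The vector $w$ has a separate group of $q=\lceil144\,T|\Lambda|n/\gamma^2\rceil$ coordinates for each epoch $e$, site $s$ and index $k\in\{1,\dots,n\}$. Let

$$C=[-3,3]^m\times\{w\ge0:\|w\|\le1\},\qquad g(u,w)=-u,\qquad x^\circ=(3\cdot\mathbf 1,0).$$

The dimension is polynomial in $T$.

**Losses.** Choose one coordinate $\pi(e,s,k)$ from each group, uniformly and independently. We omit $e$ when it is the current epoch. Define

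$$a_s(u)=\delta\langle s,u\rangle-\tfrac12\delta^2\|s\|^2=\tfrac12\|u\|^2-\tfrac12\|u-\delta s\|^2,$$

$$r_s(w)=\min\Big\{h,\ \lambda\min_{1\le k\le n}\big(w_{\pi(s,k)}+k\gamma\big)\Big\},\qquad \phi_0(u,w)=\max_{s\in\Lambda}\big(a_s(u)-r_s(w)\big).$$

Thus $\phi_0$ is a maximum of affine *pieces*. The pieces of site $s$ are $a_s(u)-h$ and, for each $k$, $a_s(u)-\lambda(w_{\pi(s,k)}+k\gamma)$. We have $r_s\le h$ everywhere, and $r_s(w)\ge0$ if $w\ge0$. Let

$$\phi(x)=\min_{x'\in\mathbb R^d}\Big(\phi_0(x')+\frac{\|x-x'\|^2}{2\mu}\Big),\qquad f_t(u,w)=\langle\mathbf 1,u\rangle+\phi(u,w). \tag{12}$$

We write $x'=(u',w')$ for the minimiser in (12). If $\mu=0$, we set $\phi=\phi_0$ and $x'=x$, and the agent receives the subgradient of least norm. If $\mu>0$, then $\phi$ is the Moreau envelope of $\phi_0$. It is $(1/\mu)$-smooth, and $\nabla\phi(x)=(x-x')/\mu\in\partial\phi_0(x')$. In both cases $f_t$ is convex and $4$-Lipschitz on $\mathbb R^d$.

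On $C$, the function $\phi$ lies between $\bar\phi-h$ and $\bar\phi$, where $\bar\phi$ is the envelope of $\max_sa_s(u)$. Since $\bar\phi$ does not depend on the epoch,

$$\Delta_T\le hT/\ell,\qquad\text{and the loss is fixed if }\ell=T. \tag{13}$$

**Perturbations.** Divide the rounds also into $N$ consecutive *stages* of length at most $2T/N$. Let $j(t)\in\{0,\dots,N-1\}$ be the stage of round $t$. Let $S_j$ be simple random walk on $\mathbb Z^m$ from $0$, independent of $\pi$. Let $\tilde S_j$ be this walk stopped when $\|S_j\|_\infty$ first equals $M$. Set

$$s_t=\tilde S_{j(t)},\qquad b_t=(1+\mu)\delta s_t,\qquad y_t=\mathbf 1+\delta s_t\in[0,2]^m .$$

Then $g(x^\circ)+b_t\in[-5,-1]^m$. Finally, define $\Gamma_m(N)=\sum_{j=0}^{N-1}\mathbb P(S_j=0)$.

## 3 Analysis

### 3.1 Lemma 8

For each $u$ there is a set $\mathcal N(u)$ of at most $4^m$ sites, not depending on $\pi$, such that for every $x=(u,w)\in C$:

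(a) $w\le w'\le w+\frac\gamma3\mathbf 1$.

(b) Every piece that is maximal at $x'$ belongs to a site in $\mathcal N(u)$.

**Proof:**

The vector $x-x'$ is $\mu$ times a convex combination of the gradients of the pieces maximal at $x'$. Each such gradient has $u$-part $\delta s$. Its $w$-part is $0$ or $-\lambda$ times a coordinate vector. Since $\mu\lambda\le\gamma/3$, this proves (a). In particular $0\le r_s(w')\le h$ for all $s$.

Let $\Pi$ be the projection onto $[-M,M]^m$, and put $\xi=u'/\delta$ and $p=\Pi(\xi)$. Let $s$ be the site of a maximal piece, and suppose that $|s_i-p_i|>1$ for some $i$. Moving $s_i$ one step towards $p_i$ gives another site, and raises $a_s(u')$ by $\frac12\delta^2(2|\xi_i-s_i|-1)>h$. This contradicts maximality. Hence $\|s-p\|_\infty\le1$.

It follows that $u/\delta=\xi+\mu\bar s$ for some $\bar s$ with $\|\bar s-p\|_\infty\le1$. The map $\Pi$ clips each coordinate, and $\Pi\big(\frac{\xi+\mu p}{1+\mu}\big)=p$. So the point $c(u)=\Pi\big(\frac u{(1+\mu)\delta}\big)$ satisfies $\|c(u)-p\|_\infty\le\frac\mu{1+\mu}\le\frac12$. Take

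$$\mathcal N(u)=\{s\in\Lambda:\|s-c(u)\|_\infty\le3/2\}. \qquad\square$$

### 3.2 Lemma 9

For every algorithm, with actions $x_t=(u_t,w_t)$,

$$\mathbb E\big[R_d(T)+4V(T)\big]\ge\mathbb E\sum_{t=1}^T\big(h-r_{s_t}(w_t')\big), \tag{14}$$

and every term of the sum is nonnegative.

**Proof:**

Fix $t$ and write $s=s_t$. Let $w^*$ equal $n^{-1/2}$ on the coordinates $\pi(s,1),\dots,\pi(s,n)$ and $0$ elsewhere. Then $r_s(w^*)=h$. Every other site $s'$ has $a_{s'}(\delta s)\le a_s(\delta s)-h$. Hence $\phi_0(\delta s,w^*)=\frac12\delta^2\|s\|^2-h$.

The point $(b_t,w^*)$ is feasible in round $t$. Using $(\delta s,w^*)$ as a candidate in (12), we get

$$f_t(z_t)\le f_t(b_t,w^*)\le\langle\mathbf 1,b_t\rangle+\tfrac{1+\mu}2\delta^2\|s\|^2-h .$$

For the agent's action, use $\phi_0(x_t')\ge a_s(u_t')-r_s(w_t')$. When $\mu>0$, use also

$$\delta\langle s,u_t'-u_t\rangle+\frac{\|u_t'-u_t\|^2}{2\mu}\ge-\frac\mu2\delta^2\|s\|^2 .$$

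For every $\mu\in[0,1]$ this gives

$$f_t(x_t)\ge\langle y_t,u_t\rangle-\tfrac{1+\mu}2\delta^2\|s\|^2-r_s(w_t') .$$

Subtracting, and using $\langle\delta s,b_t\rangle=(1+\mu)\delta^2\|s\|^2$,

$$f_t(x_t)-f_t(z_t)\ge\langle y_t,u_t-b_t\rangle+h-r_{s_t}(w_t').$$

The vector $u_t-b_t$ is determined by $\pi$, the agent's random seed and $S_0,\dots,S_{j(t)}$. Given these, $y_T$ has mean $y_t$. Since $y_T\ge0$ and $\|y_T\|\le4$,

$$\mathbb E\sum_t\langle y_t,u_t-b_t\rangle=-\mathbb E\Big\langle y_T,\sum_t\big(g(x_t)+b_t\big)\Big\rangle\ge-4\,\mathbb EV(T). \qquad\square$$

### 3.3 Lemma 10

Let $k_t(s)$ be the number of rounds $t'<t$ in the epoch of $t$ with $s\in\mathcal N(u_{t'})$. With probability at least $15/16$,

$$(w_t)_{\pi(s,k)}\le\gamma/3\qquad\text{for all }t\le T,\ s\in\Lambda\text{ and }k_t(s)<k\le n. \tag{15}$$

**Proof:**

Fix the walk and the agent's seed. Consider an auxiliary game in which the feedback in round $t$ is computed from (12) with some pieces of $\phi_0$ removed. We keep only the sites $s\in\mathcal N(u_t)$. For each of these we keep the piece $a_s-h$ and the pieces with $k\le k_t(s)+1$.

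In this game an entry $\pi(s,k)$ with $k>k_t(s)$ has not been read before round $t$. Given the entries that have been read, it is still uniform in its group, while $w_t$ is determined. At most $9/\gamma^2$ coordinates of $w_t$ exceed $\gamma/3$. By a union bound, (15) fails in the auxiliary game with probability at most $9T|\Lambda|n/(\gamma^2q)\le1/16$.

Suppose (15) holds in the auxiliary game. We show by induction that the real game has the same actions. Assume this up to $x_t$, and let $x_t'$ be the minimiser in (12) for the full $\phi_0$.

By Lemma 8(b), no piece of a removed site is maximal at $x_t'$. Now let $s\in\mathcal N(u_t)$ and $k^*=k_t(s)+1$, and let $k^*<k\le n$. By Lemma 8(a) and (15),

$$(w_t')_{\pi(s,k)}+k\gamma\ge(k^*+1)\gamma>\tfrac23\gamma+k^*\gamma\ge(w_t')_{\pi(s,k^*)}+k^*\gamma .$$

So piece $k$ is strictly below piece $k^*$ at $x_t'$. Thus no removed piece is maximal there, and the two versions of $\phi_0$ agree near $x_t'$.

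If $\mu=0$, they therefore have the same value and subdifferential at $x_t$. If $\mu>0$, convexity shows that $x_t'$ is the minimiser in (12) for both, so their envelopes have the same value and gradient at $x_t$. The feedback agrees, and so does $x_{t+1}$. $\square$

### 3.4 Lemma 11

Let $B=\min\{\ell,\ 4T\,\Gamma_m(N)/N\}$. If (11) holds and $n\ge4^{m+2}B$, then every algorithm has

$$\boxed{\mathbb E\big[R_d(T)+4V(T)\big]\ge\frac T{200N}.} \tag{16}$$

**Proof:**

Call a pair $(e,s)$ *explored* if $s\in\mathcal N(u_t)$ in at least $n$ rounds of epoch $e$. By Lemma 8, at most $4^mT/n$ pairs are explored.

For $s\in\mathbb Z^m$, let $Z_{e,s}$ be the number of rounds $t$ of epoch $e$ with $S_{j(t)}=s$. Then $\sum Z_{e,s}^2$ counts the ordered pairs of rounds $(t,t')$ in a common epoch with $S_{j(t)}=S_{j(t')}$. For a given $t$ there are at most $\ell$ such $t'$. Their expected number is also at most $(2T/N)\cdot2\Gamma_m(N)$. Hence $\mathbb E\sum Z_{e,s}^2\le TB$.

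By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\sum_{(e,s)\text{ explored}}Z_{e,s}\le\sqrt{\frac{4^mT}n\cdot TB}\le\frac T4 .$$

This holds however the explored pairs depend on the walk.

By Doob's inequality for the submartingale $\|S_j\|^2$, the walk is stopped during the game with probability at most $N/M^2\le1/16$. Suppose it is not stopped and (15) holds. Consider a round $t$ whose pair $(e,s_t)$ is not explored. Then $k_t(s_t)<n$, so (15) and Lemma 8(a) give $(w_t')_{\pi(s_t,n)}\le2\gamma/3$. Therefore

$$r_{s_t}(w_t')\le\lambda(n+1)\gamma\le2\lambda n\gamma=h/2 .$$

By Lemma 10, the right side of (14) is at least

$$\frac h2\Big(T-\frac T4-\frac T{16}-\frac T{16}\Big)\ge\frac{hT}4\ge\frac T{200N}. \qquad\square$$

### 3.5 Proof of Theorem 2

Simple random walk on $\mathbb Z^m$ satisfies $\mathbb P(S_j=0)=O((j+1)^{-m/2})$ [19]. Hence, for $N\le T$,

$$\Gamma_1(N)=O(\sqrt N),\qquad\Gamma_2(N)=O(\log T),\qquad\Gamma_3(N)=O(1).$$

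Below, $K$ is a large absolute constant, and $T_0$ is large enough that $N\le T$ in every case.

(a) Take $\mu=0$, $\ell=T$ and $n=N^2$. Lemma 11 applies if $N^3\ge4^{m+3}T\,\Gamma_m(N)$. For $m=1,2,3$ this holds with

$$N=\lceil KT^{2/5}\rceil,\qquad N=\lceil K(T\log T)^{1/3}\rceil,\qquad N=\lceil KT^{1/3}\rceil,$$

respectively. In each case $T/N$ has the stated order.

(b) Let $\Gamma=\log T$ if $m=2$ and $\Gamma=1$ if $m=3$. Take

$$\mu=1/L,\qquad\ell=T,\qquad N=\lceil K(T\Gamma)^{2/3}L^{-1/3}\rceil,\qquad n=\lfloor\sqrt{LN}\rfloor .$$

Since $L\le T$, we have $N^3\ge L$, so (11) holds. Also $nN\ge\frac12K^{3/2}T\Gamma$, so Lemma 11 applies. Here $T/N$ has order $(LT)^{1/3}/\Gamma^{2/3}$.

(c) Take $m=1$, $\mu=0$, $N=8\lceil(T/\Delta)^{1/3}\rceil$, $n=N^2$ and $\ell=N^2/64$. Then $n=64\ell\ge4^3B$, so Lemma 11 applies. By (13), $\Delta_T\le2T/N^3\le\Delta$. Here $T/N$ has order $T^{2/3}\Delta^{1/3}$.

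It remains to normalise. Replace $C$, $x^\circ$ and $b_t$ by $C/12$, $x^\circ/12$ and $b_t/12$, and replace $f_t(x)$ by $f_t(12x)/144$. Assumptions 1–4 now hold with $\eta=1/12$ and $G=5/12$. The smoothness constant is unchanged, and $\Delta_T$ does not grow. Regret is divided by $144$ and violation by $12$. Since $V(T)\ge0$, (16) gives

$$\mathbb E[R_d(T)+V(T)]\ge\frac{T}{144\cdot200\,N}.$$

For larger $m$, add constraints with $g^j=0$ and $b_t^j=-1/12$. Finally, the bound holds on average over $\pi$ and $S$, so it holds for some fixed choice of them. $\square$

### 3.6 Remark 2

In the instance for $m=3$ in Theorem 2(a), the perturbation changes only $O(T^{1/3})$ times, each time by $O(T^{-1/6})$. Such slow perturbations are therefore already as hard as arbitrary ones, up to a constant factor.

We have not closed the logarithmic gaps for $m=2$. For $m=1$ we have not determined the rate when $0<\Delta<1$, or whether the smooth bound in (10) is tight. Theorem 2 uses a dimension that grows with $T$, and does not rule out better rates in fixed dimension.

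# References

[1] Mittal, A. Online Convex Optimisation with Perturbed Constraints. Manuscript, November 2019.

[2] Valls, V., Iosifidis, G., Leith, D. J. and Tassiulas, L. Online Convex Optimization with Perturbed Constraints. *arXiv:1906.00049*, 2019.

[3] Chen, T., Ling, Q. and Giannakis, G. B. An Online Convex Optimization Approach to Dynamic Network Resource Allocation. *arXiv:1701.03974*, 2017.

[4] Cao, X. and Liu, K. J. R. Online convex optimization with time-varying constraints and bandit feedback. *IEEE Transactions on Automatic Control* 64(7), 2019.

[5] Liu, Q., Wu, W., Huang, L. and Fang, Z. Simultaneously Achieving Sublinear Regret and Constraint Violations for Online Convex Optimization with Time-varying Constraints. *arXiv:2111.07707*, 2021.

[6] Neely, M. J. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*, 2010.

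[7] Besbes, O., Gur, Y. and Zeevi, A. Non-stationary stochastic optimization. *Operations Research* 63(5), 2015.

[8] Liu, S., Jiang, J. and Li, X. Non-stationary Bandits with Knapsacks. *arXiv:2205.12427*, 2022.

[9] Si Salem, T. Bandits in Flux: Adversarial Constraints in Dynamic Environments. *arXiv:2601.19867*, 2026.

[10] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[11] Zhang, L., Yang, T., Jin, R. and Zhou, Z.-H. Dynamic regret of strongly adaptive methods. *ICML*, 2018.

[12] Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3), 1991.

[13] Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

[14] Joulani, P., Raj, A., György, A. and Szepesvári, C. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

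[15] Rockafellar, R. T. and Wets, R. J.-B. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study* 6, 1976.

[16] Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31(1), 2015.

[18] Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[19] Lawler, G. F. and Limic, V. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
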